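# A moment threshold for specialisation in extensive-width neural networks near interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical mechanics predicts two obstacles to learning a two-layer network of width proportional to the input dimension $d$ from $\alpha d^2$ samples. At small $\alpha$ lies a universal phase, insensitive to the law of the inner weights, in which the hidden neurons are not learnt. At larger $\alpha$ they become identifiable but appear hard to find. We show that one moment of the weight distribution determines whether this picture can hold. We take Gaussian inputs and label noise, a non-affine Lipschitz activation, known readouts bounded above and away from zero in absolute value, and i.i.d. inner weights from a fixed symmetric law of unit variance. Let $\ell\ge2$ be the first non-linear Hermite order of the activation and $a_c=2\ell/(\ell-1)$, so that $a_c=4$ for ReLU and $a_c=3$ for tanh. If the weights have tail index $a\in(2,a_c)$, a polynomial-time algorithm aligns with a positive fraction of the neurons at every $\alpha>0$. It strictly improves on every quadratic predictor, including GAMP-RIE, and its excess test error can be made arbitrarily small at a large constant $\alpha$. Conversely, if the moment of order $a_c$ is finite and the noise is positive, no estimator specialises below an explicit $\alpha_0>0$.

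## 1 Introduction

A two-layer network with input dimension $d$ and width $k=\Theta(d)$ has $\Theta(d^2)$ parameters. From $\Theta(d)$ samples, an optimal learner extracts no more from it than from a linear model (Cui et al., 2023; Camilli et al., 2025). Non-linear features become accessible near interpolation, when the sample size $n$ is of order $d^2$. For quadratic activation and Gaussian weights, this regime was solved by Maillard et al. (2024) and made rigorous by Y. Xu et al. (2025).

Barbier, Camilli, Nguyen, Pastore and Skerk (2025a) proposed a replica theory for generic activations and for inner weights drawn from a generic centred law of unit variance. Two of its conclusions concern us. First, below a sample rate $\alpha_{\rm sp}$ the model is in a *universal phase*: the optimal error does not depend on the weight law, and the student's neurons do not align with the teacher's. Second, beyond $\alpha_{\rm sp}$ this alignment, called *specialisation*, is statistically possible but seems computationally hard. Their evidence of hardness is strongest for homogeneous and Rademacher readouts. They ask whether their extension of the GAMP-RIE algorithm, which follows the universal solution, is the best polynomial-time learner for such targets. Later works treat deeper networks (Barbier et al., 2025b), hierarchical readouts (Nguyen & Barbier, 2026) and online dynamics (Zhou et al., 2026).

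Here we determine how far these conclusions can extend across weight distributions. Both fail for fixed laws of unit variance whose tail index is below a critical value, without any change to the inputs, the architecture or the noise. A lower bound valid for all estimators shows that the critical value is sharp. We do not settle the hardness question for Gaussian or binary weights.

## 2 Setting and main results

### 2.1 Teacher-student setting

The teacher has inner weights $W\in\mathbb R^{k\times d}$ with i.i.d. entries from $P_W$. With $u_i:=W_i/\sqrt d$, the dataset $\mathcal D=\{(x_\mu,y_\mu)\}_{\mu\le n}$ is generated by
$$
y_\mu=f(x_\mu)+\sqrt\Delta\,z_\mu,\qquad f(x):=\frac1{\sqrt k}\sum_{i\le k}v_i\,\sigma(u_i\cdot x),
$$
where $x_\mu\sim\mathcal N(0,I_d)$ and $z_\mu\sim\mathcal N(0,1)$ are independent. Limits are taken with $k/d\to\gamma>0$ and $n/d^2\to\alpha>0$. Throughout we assume:

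- **(H1)** $\sigma$ is Lipschitz and not affine.
- **(H2)** The readouts are deterministic, $0<v_-\le|v_i|\le v_+$, and $k^{-1}\sum_iv_i^2\to1$.
- **(H3)** $P_W$ does not depend on $d$, is symmetric, has unit variance and has a finite moment of some order $p\in(2,4]$.

As in Barbier et al. (2025a), the student knows $\sigma$, $v$, $\Delta$ and $P_W$. Algorithms may be randomised. They use real arithmetic and can evaluate the distribution function of $P_W$.

Write $\sigma=\sum_m\mu_m\mathrm{He}_m/m!$. A Lipschitz polynomial is affine, so infinitely many $\mu_m$ are non-zero. Define
$$
\ell:=\min\{m\ge2:\mu_m\ne0\},\qquad a_c:=\frac{2\ell}{\ell-1},\qquad g(1):=\sum_{m\ge3}\frac{\mu_m^2}{m!}.
$$
We say that $P_W$ has *tail index* $a$ if $\mathbb P(|W_{11}|\ge t)=t^{-a+o(1)}$ as $t\to\infty$.

Let $\rho_i:=\|u_i\|$ and $\bar u_i:=u_i/\rho_i$, with $\bar u_i=0$ if $\rho_i=0$. The generalisation error of a predictor $F$, and the overlap of $k$ unit vectors $\hat w_1,\dots,\hat w_k$ with the teacher, are
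$$
\varepsilon(F):=\Delta+\mathbb E\|f-F\|^2,\qquad \mathcal Q:=\frac1k\sum_{i\le k}\max_{j\le k}\,(\hat w_j\cdot\bar u_i)^2 .
$$
The Bayes-optimal error is $\varepsilon^{\rm opt}:=\varepsilon(\mathbb E[f\mid\mathcal D])$.

*Notations:* $\|\cdot\|$ is the Euclidean norm for vectors and tensors, and the Gaussian $L^2$ norm for functions. The Hermite component of $f$ of degree $m$ is $f_m$, and $f_{\ge3}:=\sum_{m\ge3}f_m$. The matrices $U,\bar U$ have rows $u_i,\bar u_i$. "W.h.p." means with probability $1-o(1)$. Constants $c,C>0$ may depend on $\sigma,P_W,v_\pm,\gamma,\Delta$ and on tensor orders; other dependencies are indicated.

### 2.2 Main results

**Theorem 2.1 (Efficient specialisation below the critical index).** *Assume (H1)–(H3), $\Delta\ge0$, and that $P_W$ has tail index $a\in(2,a_c)$.*

*(i) For every $\alpha>0$ there are $c_\alpha>0$ and a polynomial-time algorithm returning $k$ unit vectors and a function $\hat f$ such that, for large $d$,*
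$$
\mathbb E\mathcal Q\ge c_\alpha\qquad\text{and}\qquad\varepsilon(F+\hat f)\le\varepsilon(F)-c_\alpha
$$
*for every data-dependent predictor $F$ that is a polynomial of degree at most two in the test input.*

*(ii) For every $\delta>0$ there is $\alpha_\delta<\infty$ such that, for $\alpha\ge\alpha_\delta$, a polynomial-time algorithm returns $k$ unit vectors and a predictor $F$ with $\mathbb E\mathcal Q\ge1-\delta$ and $\varepsilon(F)\le\Delta+\delta$ for large $d$.*

The output of GAMP-RIE (Barbier et al., 2025a, Algorithm 1) is quadratic in the test input, so part (i) applies to it. The next result shows that $a_c$ cannot be increased in part (i), whatever the computational budget.

**Theorem 2.2 (An unspecialised phase under the critical moment).** *Assume (H1)–(H3), $\Delta>0$ and $\mathsf m:=\mathbb E|W_{11}|^{a_c}<\infty$. Put $\bar g:=g(1)+\mu_2^2/2$ and suppose that*
$$
\alpha<\alpha_0:=\frac{\gamma\Delta}{2^{2\ell+1}\,v_+^2\,\bar g\,\mathsf m^{\ell-1}}.
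$$
*Then $\mathbb E\mathcal Q\to0$ for every estimator. The Bayes predictor is asymptotically quadratic, in the sense that $\mathbb E\|\mathbb E[f_{\ge3}\mid\mathcal D]\|^2\to0$. If moreover $\mu_2=0$, then $\varepsilon^{\rm opt}\to\Delta+g(1)$.*

The last value is the one predicted by the universal branch of the replica theory.

Polynomial-time guarantees for shallow networks are known from tensor methods (Janzamin et al., 2015; Zhong et al., 2017) and, recently, for arbitrary positive combinations of ReLUs (Diakonikolas et al., 2026; Zheng, 2026). To our knowledge, no earlier guarantee reaches $n=O(kd)$ with noisy labels when $k=\Theta(d)$. The usual obstruction comes from tensor PCA (Richard & Montanari, 2014). In an empirical Hermite tensor of order $m\ge3$, each neuron has signal-to-noise ratio $\Theta(\sqrt d)$, whereas known efficient methods for generic spikes need about $d^{m/4}$. The tensor of order two, for its part, mixes extensively many neurons.

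Several of our ingredients come from sparse estimation. Thresholded power iteration is due to Yuan & Zhang (2013). Enumeration of small seeds appears in Ding et al. (2024) and Choo & d'Orsi (2021). Closest in spirit, Jagatap & Hegde (2019) and M. Xu et al. (2025) show that a decaying profile makes one sparse signal easier to find. Our setting differs in that the neurons need not be sparse: any $o(d)$ entries of a typical row carry a vanishing part of its norm. Moreover, $\Theta(d)$ neurons interfere, and no logarithmic loss in $n$ is affordable. The new device is a tree of estimates on disjoint coordinate blocks, which makes the interference sign-symmetric.

Theorem 2.2 uses a second moment restricted by overlap, as in work on spiked tensors (Perry et al., 2020), and a classical bound on Rademacher sums (Montgomery-Smith, 1990). A chain-rule argument removes the linear part of the activation.

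## 3 Consequences for the phase diagram

**The universal phase can be empty.** Under Theorem 2.1, a posterior sample satisfies $\liminf\mathbb E\mathcal Q>0$ at every $\alpha>0$ (App. E.3). In this sense $\alpha_{\rm sp}=0$. For ReLU, $a_c=4$. Rescaled Student weights with three degrees of freedom then specialise at all sample rates. With five degrees of freedom and $\Delta>0$ they do not.

**The small-$\alpha$ error depends on the prior.** Take $\sigma=\tanh(2\,\cdot)$, so that $a_c=3$, and $\Delta>0$. Every prior with a finite third absolute moment gives the limiting error $\Delta+g(1)$ at small $\alpha$. Every prior with tail index in $(2,3)$ gives a strictly smaller one (App. E.3).

**Discreteness does not imply hardness.** Theorem 2.1 covers the lattice laws $\mathbb P(W_{11}=\pm cj)\propto j^{-a-1}$, $j\ge1$, with homogeneous or Rademacher readouts. It also covers mixtures of such a law, with any fixed positive weight, and the Gaussian or Rademacher law.

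**Origin of the exponent.** The following heuristic is not used in the proofs. A small overlap $Q$ with a neuron provides a scalar Gaussian channel on each of its weights, of strength $\hat Q\propto\alpha Q^{\ell-1}$. This channel reveals the weights larger than $\hat Q^{-1/2}$, which carry a fraction $\hat Q^{a/2-1}$ of the squared norm. Iterating gives $Q\mapsto Q^{(\ell-1)(a/2-1)}$, up to constants. The fixed point $Q=0$ is therefore unstable for every $\alpha$ when $a<a_c$. The escape takes $O(\ln\ln d)$ steps, moving from the largest weights to weights of order one.

## 4 Reaching the specialised solution: a cascade across weight scales

### 4.1 Typical teachers and Hermite tensors

Put $\kappa:=(p-2)/16$. Let $\tilde U$, with rows $\tilde u_i$, be obtained from $U$ by zeroing the entries larger than $d^{-\kappa}$ in absolute value. Let $\mathcal H$ be the set of columns on which $U$ and $\tilde U$ differ. The following lemma is proved in App. A.

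**Lemma 4.1.** *Assume (H1)–(H3).*

*(a) The following event $\mathcal E$ holds w.h.p. We have $\min_i\rho_i\ge1/2$, $\sum_i\rho_i^2\le2k$ and $\|\tilde U\|_{\rm op},\|\bar U\|_{\rm op}\le C$. The matrix $U-\tilde U$ has at most $d^{1-\kappa}$ non-zero entries, at most $C$ in each row and column, all bounded by $d^{1/2-\kappa}$. On $\mathcal E$, the function $f$ is $C$-Lipschitz.*

*(b) Each given row $i$ is w.h.p. regular, meaning that $|\rho_i-1|\le d^{-\kappa}$ and $\max_{i'\ne i}|u_{i'}\cdot u_i|\le d^{-\kappa}$.*

*(c) $\mathbb E\,\mathrm{Lip}(f)^2\le C$, $\ \mathbb E\|f_{\ge3}\|^2\to g(1)$ and $\mathbb E\|f_{\ge3}\|^p\le C$.*

Let $\mathbf H_m(x)$ be the Hermite tensor of order $m\ge1$, and $T_m:=\sqrt k\,\mathbb E_x[f(x)\mathbf H_m(x)]$. Then $T_m=\sum_i\beta_{i,m}\bar u_i^{\otimes m}$, where $\beta_{i,m}:=v_i\mathbb E_z[\sigma(\rho_iz)\mathrm{He}_m(z)]$. By (H1), $|\beta_{i,m}|\le C\rho_i$ and $|\beta_{i,m}-v_i\mu_m|\le C|\rho_i-1|$. We use the form
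$$
T_m(\,\cdot\,,w_2,\dots,w_m)=\sum_i\frac{\beta_{i,m}}{\rho_i}\prod_{r=2}^m(\bar u_i\cdot w_r)\;u_i.\tag{1}
$$
On $\mathcal E$, for $m\ge2$ and $\|w_r\|\le1$, the restriction of this vector to $\mathcal H^c$ has norm at most $C\|\tilde U\|_{\rm op}\|\bar U\|_{\rm op}\le C$.

To centre the labels, we pair the samples and replace $(x,y),(x^\circ,y^\circ)$ by $(x,\tilde y)$, with $\tilde y:=y-y^\circ$. Let $P$ be a centred polynomial of bounded degree. Gaussian concentration and hypercontractivity give
$$
\mathbb E[\tilde yP(x)\mid W]=\langle f,P\rangle,\qquad\mathbb E[\tilde y^2P(x)^2\mid W]\le C\,(\Delta+\mathrm{Lip}(f)^2)\,\|P\|^2.\tag{2}
$$
Every stage of the algorithm uses fresh samples.

### 4.2 The cascade

From now until the end of App. D, we work under the assumptions of Theorem 2.1. Set
$$
\zeta:=\ell-(\ell-1)a/2\in(0,1),\qquad\epsilon:=\min\{\zeta,\kappa\}/(100\,\ell).
$$
Positivity of $\zeta$ is exactly the condition $a<a_c$. Note also that $4-a\ge\zeta$.

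**Proposition 4.2.** *Fix $\alpha,\delta>0$, and let $t$ be a sufficiently large constant. A polynomial-time algorithm using at most $\alpha d^2$ samples returns a list $\mathcal L$ of vectors, each with exactly $s\ge c_td$ non-zero entries, equal to $\pm s^{-1/2}$. For large $d$, each neuron $i$ is caught with probability at least $1-\delta$. This means that $i$ is regular and that some $w_i\in\mathcal L$ satisfies*
$$
\bar u_i\cdot w_i\ge q:=t^{1-a/2-6\epsilon},\qquad|\operatorname{supp}w_i\setminus K_i|\le t^{-10}s,
$$
*where $K_i:=\{j:|W_{ij}|\ge t/2\}$.*

The rest of this section proves the proposition. Inequalities hold for $t$ large and then $d$ large, uniformly in the depth $r$.

**Scales.** Define
$$
t_r:=t^{(1+\epsilon)^r},\qquad\Lambda_r:=t_r^\epsilon,\qquad L_r:=\lceil\ln^2t_r\rceil,\qquad\eta_r:=(16\ell)^{-r-1}.
$$
Let $R$ be the largest index with $t_R^{a+4\epsilon}\le d$. Then $d\le t_R^{a+9\epsilon}$.

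Consider a rooted tree of depth $R$. A node of depth $r<R$ has $L_r$ *groups* of $\ell-1$ children. Let $M_r$ be the number of nodes at depth $r$. Since $r\le C\ln\ln t_r$,
$$
\ell L_rM_r,\ \eta_r^{-1}\ \le\ e^{C(\ln\ln t_r)^2}\le\Lambda_r^{1/4},\qquad\text{and}\qquad\sum_{r\ge0}\Lambda_r^{-1/2}\xrightarrow[t\to\infty]{}0.\tag{3}
$$

Give each node $\nu$ of depth $r$ its own block $B_\nu$ of $\lfloor d/\Lambda_r\rfloor$ coordinates. Give each of its groups its own batch of $N_r:=\lfloor d^2/\Lambda_r\rfloor$ centred samples. By (3), the blocks fit disjointly in the first half of the coordinates, and the batches use at most $\alpha d^2/2$ original samples.

The law of $|W_{11}|$ gives mass at least $t_r^{-a-\epsilon/2}$ to $[t_r,t_r^2]$. Cover this interval by $O(\eta_r^{-1}\ln t_r)$ geometric windows. One of them provides $\theta_r\ge t_r$ such that
$$
\mathbb P\big(\theta_r\le|W_{11}|\le(1+\eta_r/4)\theta_r\big)\ge t_r^{-a-\epsilon}.\tag{4}
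$$

Put $s_r:=\lfloor d\,t_r^{-a-2\epsilon}/5\rfloor\ge d^{\epsilon/3}$ for $r<R$, and $s_R:=1$. The target overlap at depth $r$ is
$$
q_r:=\theta_r\sqrt{s_r/d}\ \ge\ t_r^{1-a/2-5\epsilon}.
$$
For a readout value $v$, put $A_r:=v\mu_\ell\,q_{r+1}^{\ell-1}\theta_r/\sqrt d$. We have
$$
1-(\ell-1)(1+\epsilon)(a/2-1+5\epsilon)\ge\zeta-6\ell\epsilon,
$$
and therefore
$$
\sqrt d\,|A_r|\ge t_r^{\zeta/2}.\tag{5}
$$
This gain pays for all the splitting of coordinates and samples.

**One run.** A run takes a value $v$ and, for every leaf $\nu$, a vector $w_\nu$ which is zero or a signed basis vector in $B_\nu$. It proceeds towards the root. At a node $\nu$ of depth $r<R$, let $w_{b,1},\dots,w_{b,\ell-1}$ be the outputs of group $b$. For $j\in B_\nu$, compute from the batch of that group
$$
Z_{b,j}:=\frac1{A_r}\Big[\frac{\sqrt k}{N_r}\sum_\mu\tilde y_\mu\,x_{\mu j}\prod_{e<\ell}(w_{b,e}\cdot x_\mu)+\frac{\Lambda_r}{\sqrt d}\,G_{b,j}\Big].\tag{6}
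$$
The $G_{b,j}$ are independent standard Gaussians added by the algorithm. Since the supports are disjoint, the empirical average estimates $T_\ell(e_j,w_{b,1},\dots,w_{b,\ell-1})$.

*Accept* $j$ with sign $\varsigma\in\{\pm1\}$ if $|Z_{b,j}-\varsigma|\le\eta_r$ for all $b\le L_r$. The output $w_\nu$ has entries $\varsigma/\sqrt{s_r}$ on the first $s_r$ accepted coordinates and vanishes elsewhere. If fewer than $s_r$ coordinates are accepted, set $w_\nu=0$.

**Leaves.** By symmetry we consider neuron $1$. Given an interval $J$, its *true leaves* are $w_\nu=\operatorname{sign}(W_{1j_\nu})e_{j_\nu}$, where $j_\nu$ is the first $j\in B_\nu$ with $|W_{1j}|\in J$. If there is no such $j$, set $w_\nu=0$. The next lemma is proved in App. B.

**Lemma 4.3.** *There are a deterministic interval $J\subset[(1-\eta_R)\theta_R,(1+\eta_R)\theta_R]$ and a polynomial-time algorithm, using at most $\alpha d^2/2$ samples, which returns a list of leaf assignments. W.h.p. the true leaves are all non-zero and form one of the listed assignments.*

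We perform a run for every listed assignment and every $v\in\{v_1,\dots,v_k\}$, always with the same batches and Gaussians. The list $\mathcal L$ consists of the non-zero root outputs, and $s:=s_0$. It suffices to analyse the run started from $v_1$ and the true leaves.

### 4.3 Decoupling one neuron

Write $\tilde y=y'+y''$, where $y''$ is the contribution of neuron $1$. The pairs $(x,y')$ are independent of $W_1$. Define the *ideal run* by replacing, in (6), the average involving $y''$ by its expectation over the batch.

Condition on $W$ with $\rho_1\le2$. By (2) applied to neuron $1$ alone, the removed fluctuation has expected squared norm at most $C|B_\nu|/N_r$ for each group. Given the samples and the earlier outputs, the two versions of $(Z_{b,j})_j$ are Gaussian with the same covariance. By the chain rule, the relative entropy between the two runs is at most
$$
\sum_rM_rL_r\,\frac d{2\Lambda_r^2}\,\frac{C\,d/\Lambda_r}{N_r}\le C\sum_r\Lambda_r^{-1}.
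$$
By (3) and Pinsker's inequality, their total variation distance is at most $\delta/4$.

We now study the ideal run, in which
$$
Z_{b,j}=\lambda_b\frac{W_{1j}}{\theta_r}+\Xi_{b,j},\qquad\lambda_b:=\frac{\beta_{1,\ell}}{v_1\mu_\ell\rho_1^\ell}\prod_{e<\ell}\frac{u_1\cdot w_{b,e}}{q_{r+1}}.
$$
Here $\Xi_{b,j}$ is (6) with $y'$ in place of $\tilde y$.

Let $\mathcal E'\supset\mathcal E$ be the event of Lemma 4.1(a) for the teacher without row $1$. In the rest of this section and in App. B, $\mathcal H$ refers to that reduced teacher. Put $\mathcal G:=\mathcal E'\cap\{|\rho_1-1|\le d^{-\kappa}\}$, which holds w.h.p.

Call a node of depth $r$ *accurate* if $|u_1\cdot w_\nu/q_r-1|\le2\eta_r$. Non-zero true leaves are accurate. Fix a node $\nu$ of depth $r<R$. Let $\mathcal G_\nu$ be the event that $\mathcal G$ holds and all children of $\nu$ are accurate. On $\mathcal G_\nu$, each $\lambda_b$ is a product of $\ell$ factors within $2\eta_{r+1}$ of $1$, so
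$$
|\lambda_b-1|\le3\ell\eta_{r+1}\le\eta_r/5.\tag{7}
$$

### 4.4 Sign symmetry and propagation of accuracy

**Few false acceptances.** For each node $\omega$, define a measure-preserving involution $\Phi_\omega$ recursively. It negates $W_1$ on $B_\omega$. If $\omega$ is not a leaf, it also negates the Gaussians $G$ of $\omega$ and applies $\Phi$ to the first child of every group of $\omega$.

By induction, $\Phi_\omega$ negates $w_\omega$ and preserves $u_1\cdot w_\omega$. This is clear for a leaf. At another node, $\rho_1$ and all the $\lambda_b$ are unchanged, whereas $W_{1j}$ and $\Xi_{b,j}$ change sign. Hence every $Z_{b,j}$ changes sign, and so does the output.

At the node $\nu$, let $\Psi_b$ apply $\Phi$ to the first child of group $b$ and negate $(G_{b,j})_j$. These $L_r$ involutions commute. The map $\Psi_b$ negates $\Xi_b$. It preserves the other $\Xi_{b'}$, all the $\lambda_{b'}$, the weights in $B_\nu$ and the event $\mathcal G_\nu$.

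Call the acceptance of $(j,\varsigma)$ *false* if $|\varsigma W_{1j}/\theta_r-1|>3\eta_r/2$. In that case, by (7), $\lambda_bW_{1j}/\theta_r$ lies outside $[\varsigma-\eta_r,\varsigma+\eta_r]$ for every $b$. By convexity, at most one of the two shifts $\pm\Xi_{b,j}$ brings it inside. So at most one of the $2^{L_r}$ products of the $\Psi_b$ leads to this acceptance. Summing over $j$ and $\varsigma$,
$$
\mathbb E\Big[\mathbf 1_{\mathcal G_\nu}\sum_{j\text{ falsely accepted}}(1+|W_{1j}|)\Big]\le4\cdot2^{-L_r}|B_\nu|.
$$
Since $|B_\nu|\le6t_r^{a+\epsilon}s_r$, Markov's inequality shows that
$$
\sum_{j\text{ falsely accepted}}(1+|W_{1j}|)\le t_r^{-10}s_r\tag{8}
$$
on $\mathcal G_\nu$, outside an event of probability at most $1/\Lambda_r$.

**Enough acceptances.** Call $j\in B_\nu$ a *candidate* if $|W_{1j}|$ lies in the window (4). Call it *noisy* if $\max_b|\Xi_{b,j}|>\eta_r/2$. On $\mathcal G_\nu$, every candidate that is not noisy is accepted, by (7). The number of candidates is binomial with mean at least $4s_r$. It is therefore at least $2s_r$, except with probability $e^{-s_r/2}\le1/\Lambda_r$.

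Condition on $W\in\mathcal G$ and on the children's outputs. The batches at $\nu$ are fresh. Applying (1) and (2) to the reduced teacher gives
$$
\mathbb E\sum_{j\in B_\nu\setminus\mathcal H}(A_r\Xi_{b,j})^2\le C+\frac{Ck|B_\nu|}{N_r}+\frac{\Lambda_r^2|B_\nu|}d\le C\Lambda_r.
$$
By (3) and (5), the expected fraction of noisy coordinates in $B_\nu$ is at most
$$
2\Lambda_rd^{-\kappa}+CL_r\eta_r^{-2}\Lambda_r^2\,t_r^{-\zeta}\le1/\Lambda_r.
$$
Permuting the entries of $W_1$ inside $B_\nu$ preserves the joint law, the event $\mathcal G$ and all the $\Xi_b$. The same bound therefore holds, on $\mathcal G$, for the expected fraction of candidates that are noisy. Except with probability $2/\Lambda_r$, at most half of the candidates are noisy.

**Conclusion.** On $\mathcal G_\nu$, outside an event of probability $4/\Lambda_r$, at least $s_r$ coordinates are accepted and (8) holds. In that case
$$
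\Big|\frac{u_1\cdot w_\nu}{q_r}-1\Big|\le\frac1{s_r}\sum_{j\in\operatorname{supp}w_\nu}\Big|\frac{\varsigma_jW_{1j}}{\theta_r}-1\Big|\le\frac32\eta_r+t_r^{-10}\le2\eta_r,
$$
so $\nu$ is accurate. The failure probabilities over all nodes sum to at most $\sum_r4M_r/\Lambda_r\le\delta/4$.

At the root, accuracy gives $\bar u_1\cdot w\ge q_0/2\ge q$, and (8) gives the support condition. Adding the total variation error and the events of probability $o(1)$ proves Proposition 4.2. ∎

App. C reduces the list to $k$ vectors, and App. D builds the predictors. Together they complete the proof of Theorem 2.1.

## 5 Conclusion and perspectives

Under (H1)–(H3), the moment of order $2\ell/(\ell-1)$ separates two behaviours. When it is finite and the labels are noisy, an unspecialised phase exists. When the tail index is below that order, the phase disappears and specialisation takes polynomial time at every sample rate. A general theorem on universality, or on the optimality of GAMP-RIE, therefore needs a tail assumption beyond unit variance.

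Our algorithm has large exponents and constants and is not intended for practical use. We do not show that it attains the Bayes error at fixed $\alpha$. It would be interesting to know whether gradient methods follow a similar cascade. Also open are the boundary case $a=a_c$ with an infinite critical moment, and the computational complexity at large $\alpha$ when $a>a_c$.

## A Typical teachers: proof of Lemma 4.1

**(a)** An entry is zeroed with probability at most $Cd^{-p(1/2-\kappa)}\le Cd^{-1-2\kappa}$. Markov's inequality bounds the total number of such entries. A given row or column contains $\lceil1/\kappa\rceil$ of them with probability $O(d^{-2})$. Also,
$$
\mathbb P\big(\max_{ij}|U_{ij}|>d^{1/2-\kappa}\big)\le Cd^{2-p(1-\kappa)}\to0.
$$
The bounds on the $\rho_i$ follow from the law of large numbers and the exponential lower-tail bound for sums of non-negative variables.

For $\tilde U$ we use Corollary 3.12 of Bandeira & van Handel (2016). Let $X$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, symmetrically distributed and bounded by $b$. If $\max_i\sum_j\mathbb EX_{ij}^2\le V$, then $\mathbb P(\|X\|_{\rm op}>3\sqrt V+x)\le Ne^{-cx^2/b^2}$. Apply this to the symmetric dilation of $\tilde U$, with $b=d^{-\kappa}$ and $x=1$.

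Next, $\bar U-\mathrm{diag}(\rho_i^{-1})\tilde U$ has entries bounded by $1$, and at most $C$ non-zero entries in each row and column. Hence $\|\bar U\|_{\rm op}\le C$.

Finally, $\nabla f=k^{-1/2}U^\top z$ almost everywhere, with $\|z\|_\infty\le C$. We have $\|\tilde U^\top z\|^2\le Ck$, and column sparsity gives $\|(U-\tilde U)^\top z\|^2\le C\sum_i\rho_i^2\le Ck$.

**(b)** The von Bahr–Esseen inequality gives $\mathbb E|\rho_i^2-1|^{p/2}\le Cd^{1-p/2}$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|u_i\cdot u_{i'}|^p\le Cd^{-p/2}$. Conclude by Markov's inequality and a union bound over $i'$, using $p/2-1=8\kappa$.

**(c)** We have $\mathrm{Lip}(f)\le Ck^{-1/2}\sup_{\|z\|=1}\sum_i|u_i\cdot z|$. For fixed $z$, the sum has mean at most $k/\sqrt d$. By symmetrisation and contraction, its largest deviation from the mean has second moment at most $C\,\mathbb E\|\sum_iu_i\|^2=Ck$. This proves the first claim.

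Let $\varphi(u)$ be the part of $\sigma(u\cdot x)$ of Hermite degree at least three. Then $\|\varphi(u_i)\|\le C\rho_i$ and $\|\varphi(u_i)-\varphi(\bar u_i)\|\le C|\rho_i-1|$. Hence $\mathbb E\|\varphi(u_1)\|^2\to g(1)$.

In Mehler's expansion of $\mathbb E\langle\varphi(u_1),\varphi(u_2)\rangle$, the odd orders vanish by symmetry. Averaging over the signs of the weights gives
$$
\|\mathbb E\varphi(u_1)\|^2\le C\,\mathbb E\,\rho_1\rho_2(\bar u_1\cdot\bar u_2)^4\le C\,\mathbb E\,\rho_1\rho_2\|\bar u_1\|_\infty^2\sum_j\bar u_{1j}^2\bar u_{2j}^2\le\frac Cd\,\mathbb E\|u_1\|_\infty=o(1/d).
$$
Since $f_{\ge3}=k^{-1/2}\sum_iv_i\varphi(u_i)$, the second claim follows. The third follows from the Marcinkiewicz–Zygmund inequality in Hilbert space and $\mathbb E\rho_1^p\le C$. ∎

## B Finding the leaves: proof of Lemma 4.3

Put $\xi:=\zeta/20$. Constants in this appendix may depend on $\alpha$. By (3), the tree has $d^{o(1)}$ leaves.

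**The interval.** Each of $[(1-\eta_R)\theta_R,\theta_R]$ and $[(1+\eta_R/4)\theta_R,(1+\eta_R)\theta_R]$ contains at least $\eta_Rd^\xi/4$ disjoint intervals of radius $\theta_Rd^{-\xi}$. Their total mass under the law of $|W_{11}|$ is at most $t_R^{-a+\epsilon}$. Take the endpoints of $J$ at the centres of the lightest interval on each side.

Since $J$ contains the window (4), these two boundary layers have mass at most $d^{-\xi/2}\,\mathbb P(|W_{11}|\in J)$. W.h.p., therefore, every $j_\nu$ exists, and no index $j\le j_\nu$ of $B_\nu$ has $|W_{1j}|$ in a boundary layer.

**The algorithm.** Fix an odd integer $L>2/\xi$. In the second half of the coordinates, form $L$ groups of $\ell-1$ disjoint blocks of size $\lfloor d/(2L\ell)\rfloor$. Let $\mathcal I_b$ be the set of tuples with one coordinate in each block of group $b$. Using $N=\lfloor\alpha d^2/4\rfloor$ centred samples, compute, for $j$ in the first half,
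$$
\hat T_{I,j}:=\frac{\sqrt k}N\sum_\mu\tilde y_\mu x_{\mu j}\prod_{e\in I}x_{\mu e},\qquad V_j:=\max_b\Big(\frac1{|\mathcal I_b|}\sum_{I\in\mathcal I_b}\hat T_{I,j}^2\Big)^{1/2}.
$$
Call $j$ *quiet* if $V_j\le2\tau$, where $\tau:=d^{(\xi-1)/2}$.

Enumerate all choices of $(I_b,\hat\chi_b)_{b\le L}$, where $I_b\in\mathcal I_b$ and $\hat\chi_b$ is a signed integer power of $1+1/d$ with $d^{-\ell}\le|\hat\chi_b|\le1$. There are polynomially many choices. For each, set
$$
\hat W_j:=\operatorname{median}_b\,\hat T_{I_b,j}/\hat\chi_b.
$$
In each leaf block, select the first quiet $j$ with $|\hat W_j|\in J$, with the sign of $\hat W_j$. Use the zero vector if there is none.

**Analysis.** We work on $\mathcal G$. Split $\hat T=\hat T'+\hat T''$ according to $\tilde y=y'+y''$, and define $V_j',V_j''$ correspondingly. The array $\hat T'$ is independent of $W_1$. Moreover,
$$
\hat T''_{I,j}=\chi_IW_{1j}+E_{I,j},\qquad\chi_I:=\frac{\beta_{1,\ell}}{\rho_1^\ell\sqrt d}\prod_{e\in I}u_{1e},\qquad\mathbb E[E_{I,j}^2\mid W]\le\frac C{d^2}.
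$$
The average of $\chi_I^2$ over $\mathcal I_b$ is at most $Cd^{-\ell}$. Thus $\mathbb E[\sum_jV_j''^2\mid W]\le C/d$, and w.h.p. $\max_jV_j''\le\tau$. In that case every quiet $j$ has $V_j'\le3\tau$, and every $j$ with $V_j'\le\tau$ is quiet.

By (1) and (2), $\mathbb E[\mathbf 1_{\mathcal E'}\sum_{j\notin\mathcal H}V_j'^2]\le C$. The columns in the first half are exchangeable, so for each of them
$$
\mathbb P(\mathcal E',\,V_j'>\tau)\le C(d^{-\kappa}+d^{-\xi}).
$$
The indices $j_\nu$ depend only on $W_1$. Hence w.h.p. they are all quiet.

Now let $I_b$ collect the positions of the largest $|W_{1j}|$ in the blocks of group $b$, with ties broken at random. These tuples are uniform, independent of each other and independent of $\hat T'$. W.h.p. all the selected weights are at least $t_R$ in absolute value. Since $t_R\ge d^{1/(a+9\epsilon)}$ and $\ell/a-(\ell-1)/2=\zeta/a>5\xi$,
$$
|\chi_{I_b}|\,\theta_R\ge c\,(t_R/\sqrt d)^\ell\ge c\,d^{4\xi-1/2}.\tag{9}
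$$

Condition on $\hat T'$ and take $j$ with $V_j'\le3\tau$. The events $|\hat T'_{I_b,j}|>d^{\xi-1/2}$ are independent over $b$, and each has probability at most $9d^{-\xi}$. A majority of them occurs with probability at most $2^L(9d^{-\xi})^{L/2}=o(1/d)$. By Chebyshev's inequality, w.h.p. we also have $|E_{I_b,j}|\le d^{\xi-1/2}$ for all $b$ and $j$.

Take $\hat\chi_b$ to be the grid point nearest to $\chi_{I_b}$. By (9), w.h.p. every quiet $j$ satisfies
$$
|\hat W_j-W_{1j}|\le C\theta_Rd^{-3\xi}+2|W_{1j}|/d<\theta_Rd^{-\xi}.
$$
The boundary layers are avoided and each $j_\nu$ is quiet. This choice therefore returns exactly the true leaves. ∎

## C From the list to $k$ neurons

Fix $h\ge6$ with $\mu_h\ne0$, and write $T:=T_h$. In an argument of $T$, the symbol $w^r$ stands for $r$ copies of $w$. We work on $\mathcal E$.

### C.1 Preliminary bounds

Call a unit vector $z$ *flat* if $\|z\|_\infty\le\ln^2d/\sqrt d$. Then $\|(U-\tilde U)z\|_\infty=o(1)$, so $\|Uz\|_\infty\le C$. From (1) and $\|\bar U\|_{\rm op}\le C$, for flat $z$,
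$$
|T(z,w_2,\dots,w_h)|\le C\prod_r\|w_r\|,\qquad|T(z^h)|\le C\max_i|\bar u_i\cdot z|^{h-3}.\tag{10}
$$
Similarly, for regular $i$ and any $m\ge3$, uniformly over unit vectors $w_r$,
$$
T_m(\bar u_i,w_2,\dots,w_m)=v_i\mu_m\prod_r(\bar u_i\cdot w_r)+o(1).\tag{11}
$$
By (2) and the median of means, $\Theta(d^2)$ fresh samples suffice to estimate polynomially many values of $T$ on unit vectors, w.h.p. all within $o(1)$.

We use the following *packing bound*. Suppose $N$ unit vectors have overlap at least $x$ with one unit vector, and pairwise overlaps at most $x^2/2$, all in absolute value. Then $N\le2/x^2$. Indeed, a suitable signed sum of them has squared norm between $N^2x^2$ and $N+N^2x^2/2$.

Put $\pi:=\mathbb P(|W_{11}|\ge t/2)\le t^{-a+\epsilon}$ and $\varpi:=t^{-a/2+\epsilon}$. For $i'\ne i$, the sum $\sum_j\mathbf 1\{j\in K_i\}\tilde u_{i'j}^2$ has mean at most $\pi$, and its terms are independent and bounded by $d^{-2\kappa}$. By Chernoff's bound, w.h.p. all these sums are at most $2\pi$. For caught $i$ and $i'\ne i$ we get
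$$
|u_{i'}\cdot w_i|\le\sqrt{2\pi}+Ct^{-5}+o(1)\le\varpi/2,
$$
and so $|\bar u_{i'}\cdot w_i|\le\varpi$.

Separate the term $i$ in (1), writing $T(\,\cdot\,,w_i^{h-1})=\beta_{i,h}(\bar u_i\cdot w_i)^{h-1}\bar u_i+\mathsf r_i$. Then
$$
|\mathsf r_i\cdot w_i|+\|(\mathsf r_i)_{\mathcal H^c}\|\le C\varpi^{h-2}=C\,t^{a-h+(7h-2)\epsilon}q^h\le q^h/t.\tag{12}
$$

### C.2 Arbitrary sample rate

Apply Proposition 4.2 with $\alpha/4$ in place of $\alpha$ and with $\delta=1/2$. Keep the vectors $w\in\mathcal L$ whose estimated $|T(w^h)|$ is at least $v_-|\mu_h|q^h/2$. By (12), $w_i$ is kept for every caught $i$. By (10), every kept vector has overlap at least $q':=cq^2$ with some $\bar u_i$, in absolute value.

Greedily choose a maximal family $\mathcal S$ of kept vectors whose pairwise overlaps are at most $q'^2/2$ in absolute value. We claim that $\mathcal S$ is large.

The matrix $(\mathbf 1\{j\in K_i\}-\pi)_{ij}$ has i.i.d. bounded centred entries, so w.h.p. its operator norm is at most $C\sqrt d$. For each $w\in\mathcal L$, therefore, at most $Cd/(\pi^2s)\le C_t$ indices $i$ satisfy $|\operatorname{supp}w\cap K_i|>2\pi s$. Every other caught $i$ satisfies
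$$
|w\cdot w_i|\le2\pi+t^{-10}<q'^2/2,
$$
because $4-a>25\epsilon$. By maximality, $|\mathcal S|$ is at least $1/C_t$ times the number of caught neurons.

Return $\mathcal S$, truncated or padded to $k$ vectors. By the packing bound, each neuron has overlap at least $q'$ with at most $2/q'^2$ members. Hence
$$
\mathcal Q\ge\frac{q'^4}2\,\min\{|\mathcal S|/k,1\}.
$$
At least $k/2$ neurons are caught in expectation. This proves the overlap claim in Theorem 2.1(i).

### C.3 Large sample rate

Fix a small $\delta>0$. Apply Proposition 4.2 with $d^2$ samples and $t\ge1/\delta$.

**Refinement.** For each $w\in\mathcal L$, estimate the vector $T(\,\cdot\,,w^{h-1})$ by an empirical average over a quarter of the data. By (2), the mean squared error is at most $C/\alpha$. Clip the entries at $\pm\ln d/\sqrt d$, discard the result if its norm is below $1/\ln d$, and otherwise normalise it. This gives a list $\mathcal L'$ of flat vectors.

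Clipping is a contraction, and it reduces the contribution of $\mathcal H$ to $o(1)$. It changes a bounded multiple of $\bar u_i$ by $o(1)$ in probability. Take $\alpha$ large in terms of $t$ and $\delta$. By (12), each $i$ is then *found* with probability at least $1-3\delta$. This means that $i$ is regular and that some $w_i'\in\mathcal L'$ is within $C\delta$ of $\pm\bar u_i$.

**Selection.** Let $\hat T$ denote fresh estimates, and put $\hat\beta_w:=\hat T(w^h)$. Keep $w\in\mathcal L'$ if $|\hat\beta_w|\ge v_-|\mu_h|/2$ and
$$
|\hat T(w^r,z^{h-r})-\hat\beta_w(w\cdot z)^{h-r}|\le C_0\delta\qquad\text{for all }z\in\mathcal L',\ 1\le r<h.
$$
For a suitable $C_0$, the vector $w_i'$ is kept for every found $i$. To see this, replace one copy of $w_i'$ by $\pm\bar u_i$ using (10), and then apply (11).

Let $w$ and $z$ both be kept, and put $x:=w\cdot z$. Evaluating $T(w,z^{h-1})$ and $T(w^2,z^{h-2})$ from both sides gives
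$$
\hat\beta_wx^{h-1}=\hat\beta_zx+O(\delta),\qquad\hat\beta_wx^{h-2}=\hat\beta_zx^2+O(\delta).
$$
Hence $|x|(1-x^2)\le C\delta$. So either $|x|\le C\delta$ or $|x|\ge1-C\delta$.

Let $\mathcal S$ be a maximal family of kept vectors with pairwise overlaps at most $1/2$ in absolute value. By this dichotomy, every found $i$ has a member $w$ with $(w\cdot\bar u_i)^2\ge1-C\delta$. Distinct found neurons have distinct members, by regularity.

By (10), every member has overlap at least $c$ with some neuron, where $c$ does not depend on $\delta$. By the dichotomy, a found neuron accounts for at most one member in this way. By the packing bound, any other neuron accounts for at most $2/c^2$. If $k'$ neurons are not found, it follows that $|\mathcal S|\le k+Ck'$.

Truncating or padding $\mathcal S$ to $k$ vectors leaves $\mathcal Q\ge1-C\delta-Ck'/k$. Therefore $\mathbb E\mathcal Q\ge1-C\delta$. This proves the overlap claim in Theorem 2.1(ii).

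## D From neurons to predictors

Given the $k$ vectors $\hat w_j$ and a constant $D\ge3$, let $\mathcal V$ be the span of the polynomials
$$
\langle\hat w_j^{\otimes(m-1)}\otimes z,\mathbf H_m(x)\rangle,\qquad j\le k,\quad z\in\mathbb R^d,\quad3\le m\le D.
$$
Its dimension is at most $Dkd$. An orthonormal basis can be computed in polynomial time from the Gram matrix. Let $\Pi$ be the orthogonal projection onto $\mathcal V$.

Estimate the coefficients of $\Pi f$ by empirical averages over a fresh quarter of the data. The result $\check f$ is unbiased for $\Pi f$. By (2) and Lemma 4.1(c), $\mathbb E\|\check f-\Pi f\|^2\le C_D/\alpha$. The space $\mathcal V$ is orthogonal to all quadratic polynomials. Thus, for any quadratic predictor $F$ and any $\tau\in(0,1]$,
$$
\varepsilon(F+\tau\check f)\le\varepsilon(F)-\tau\,\mathbb E\|\Pi f\|^2+\tau^2C_D/\alpha.\tag{13}
$$

To bound $\|\Pi f\|$ from below, let $w_i$ now denote the vector among $\pm\hat w_j$ that maximises $x_i:=w_i\cdot\bar u_i$. W.h.p. $\mathcal E$ holds and all but $o(k)$ rows are regular. Consider the tensor
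$$
S:=\sum_{i\text{ regular}}v_i\,w_i^{\otimes(m-1)}\otimes\bar u_i.
$$
By (11), $\langle T_m,S\rangle=\mu_m\sum_iv_i^2x_i^{m-1}+o(k)$.

Regularity and $\|\bar U\|_{\rm op}\le C$ give $\|\sum_{i\text{ regular}}v_i\bar u_i^{\otimes m}\|^2\le k(1+o(1))$. The squared distance between this tensor and $S$ is at most
$$
\|\bar U\|_{\rm op}^2\sum_i2v_i^2(1-x_i^{m-1})\le C_Dk(1-\mathcal Q).
$$
The polynomial $\langle S,\mathbf H_m\rangle$ belongs to $\mathcal V$. Its squared norm is at most $m!\|S\|^2$, and its inner product with $f$ is $\langle T_m,S\rangle/\sqrt k$. Different degrees are orthogonal, so w.h.p.
$$
\|\Pi f\|^2\ge\sum_{m=3}^D\frac{\mu_m^2}{m!}\left(\frac{k^{-1}\sum_iv_i^2x_i^{m-1}}{1+C_D\sqrt{1-\mathcal Q}}\right)^2-o(1).\tag{14}
$$

**Part (i).** Take $D=h$. By Jensen's inequality, the numerator in (14) is at least $v_-^2\mathcal Q^{(m-1)/2}$. App. C.2 then shows that $\mathbb E\|\Pi f\|^2$ is bounded away from zero. Set $\hat f:=\tau\check f$ for a small constant $\tau$, and apply (13).

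**Part (ii).** Let $F$ be the sum of the label mean and the empirical Hermite components of degrees one and two. By (2) and Lemma 4.1(c),
$$
\varepsilon(F)\le\Delta+g(1)+C/\alpha+o(1).
$$
The numerator in (14) is at least $1-C_D(1-\mathcal Q)-o(1)$. Choose $D$ large, then $\mathbb E\mathcal Q$ close to $1$ using App. C.3, and finally $\alpha$ large. Then (13) with $\tau=1$ gives $\varepsilon(F+\check f)\le\Delta+\delta$.

This completes the proof of Theorem 2.1. ∎

## E The unspecialised phase: proof of Theorem 2.2

### E.1 One neuron without its linear part

Let $P_u$ be the law of $u_1$. The set
$$
\mathcal T:=\Big\{u:\ \big|\|u\|-1\big|\le d^{-\kappa},\ \ \sum_j|\sqrt d\,u_j|^{a_c}\le2\mathsf md\Big\}
$$
has probability $1-o(1)$ and is invariant under sign changes of the coordinates. Put $\ell':=\ell/(\ell-1)=a_c/2$.

For $\|z\|_{\ell'}\le1$, $x>0$ and independent uniform signs $\varsigma_j$,
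$$
\mathbb P\Big(\Big|\sum_j\varsigma_jz_j\Big|>2x\Big)\le2e^{-x^\ell/2}.
$$
Indeed, the terms with $|z_j|>x^{1-\ell}$ have absolute sum at most $x$. The squares of the others sum to at most $x^{2-\ell}$, and Hoeffding's inequality applies to them.

For $u,u'\in\mathcal T$, the Cauchy–Schwarz inequality gives $\sum_j|d\,u_ju_j'|^{\ell'}\le2\mathsf md$. Consequently
$$
P_u^{\otimes2}\big(u,u'\in\mathcal T,\ |u\cdot u'|>x\big)\le2e^{-c_*dx^\ell},\qquad c_*:=2^{-2\ell}\mathsf m^{1-\ell}.\tag{15}
$$

Let $\phi_u$ be $\sigma(u\cdot x)$ minus its affine Hermite part. For $u,u'\in\mathcal T$, Mehler's formula gives $|\langle\phi_u,\phi_{u'}\rangle|\le\bar g|u\cdot u'|^\ell+o(1)$.

For $\|u\|\le2$, the function $\phi_u$ is centred and $C$-Lipschitz, hence sub-Gaussian. Also $\phi_0=0$ and $|\phi_u(x)-\phi_{u'}(x)|\le C(1+\|x\|)\|u-u'\|$. Apply Bernstein's inequality on a $d^{-2}$-net of size $e^{O(d\ln d)}$, and note that w.h.p. $\max_\mu\|x_\mu\|\le2\sqrt d$. As $n\gg d\ln d$, the inputs $X=(x_\mu)$ lie w.h.p. in a set $\mathcal X$ on which
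$$
\frac1n\sum_\mu\phi_u(x_\mu)\phi_{u'}(x_\mu)\le\bar g|u\cdot u'|^\ell+o(1)\qquad\text{uniformly over }u,u'\in\mathcal T.\tag{16}
$$

Split the label vector as $Y_1+Y_2$. Here $Y_1$ contains the affine part of $f$ and $Y_2$ the remainder, each with independent Gaussian noise of variance $\Delta/2$.

**Claim.** *Fix $\delta\in(0,1)$. For any unit vector $w$ computed from $(X,Y_2,(u_{i'})_{i'\ne i})$ and independent randomness,*
$$
\mathbb P(X\in\mathcal X,\ u_i\in\mathcal T,\ w\cdot u_i\ge\delta)\le e^{-c'd},\tag{17}
$$
*where $c'>0$ depends on $\delta$ and $\alpha$.*

*Proof.* Condition on $X\in\mathcal X$, on the other rows and on the randomness. Subtract the other rows' contribution from $Y_2$. Let $\mathbb E_0$ denote expectation under pure noise, and let $\mathsf L_u$ be the likelihood ratio for $u_i=u$. The probability to bound equals $\mathbb E_0Z$, where $Z$ is the total mass of
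$$
\omega(du):=\mathbf 1\{u\in\mathcal T,\ w\cdot u\ge\delta\}\,\mathsf L_u\,P_u(du).
$$
Since $u\cdot u'\le2$ on $\mathcal T^2$,
$$
\delta^2Z^2\le\Big\|\int u\,\omega(du)\Big\|^2\le\frac{\delta^2}2Z^2+2\,\omega^{\otimes2}(u\cdot u'>\delta^2/2).
$$
Drop the constraint involving $w$ from the last term, and use
$$
\mathbb E_0\mathsf L_u\mathsf L_{u'}=\exp\Big(\frac{2v_i^2}{k\Delta}\sum_\mu\phi_u(x_\mu)\phi_{u'}(x_\mu)\Big).
$$
With (16), this gives
$$
\mathbb E_0Z^2\le\frac4{\delta^2}\iint_{\mathcal T^2}\mathbf 1\{u\cdot u'>\delta^2/2\}\,\exp\Big(\frac\alpha{\alpha_0}c_*d\,|u\cdot u'|^\ell+o(d)\Big)\,dP_u^{\otimes2}.
$$
Divide $[\delta^2/2,2]$ into finitely many short intervals and apply (15) on each. As $\alpha<\alpha_0$, the right-hand side is exponentially small in $d$. ∎

### E.2 Restoring the linear part

Given $X$, the signal in $Y_1$ lies in a fixed subspace of dimension at most $d+1$. Its expected squared norm is polynomial in $d$. The Gaussian capacity bound gives $I(W;Y_1\mid X)=O(d\ln d)$.

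Put $I_i:=I(u_i;Y_1\mid X,Y_2,u_1,\dots,u_{i-1})$. The vectors $Y_1$ and $Y_2$ are independent given $(W,X)$, so
$$
\sum_{i\le k}I_i=I(W;Y_1\mid X,Y_2)\le I(W;Y_1\mid X)=O(d\ln d).
$$

For a given estimator, consider the event
$$
\mathcal F_i:=\{X\in\mathcal X,\ u_i\in\mathcal T,\ \max_j|\hat w_j\cdot u_i|\ge\delta\}.
$$
Resample $Y_1$ from its conditional law given $(X,Y_2,u_1,\dots,u_{i-1})$. Under the resampled law the claim applies to each $\pm\hat w_j$, so $\mathcal F_i$ has probability at most $2ke^{-c'd}$.

The relative entropy between the true and resampled laws of $(X,Y_1,Y_2,u_1,\dots,u_i)$ is $I_i$. By data processing,
$$
\mathbb P(\mathcal F_i)\le\frac{I_i+\ln2}{c'd-\ln(2k)}.
$$
The average of the right-hand side over $i$ is $O(\ln d/d)$. Since $\delta$ is arbitrary, $\mathbb E\mathcal Q\to0$.

### E.3 The Bayes predictor

The estimates in this subsection need only (H1)–(H3). Let $W'$ be a posterior sample, with associated function $f'$. Its marginal law is the prior. Put $\Omega_{ij}:=\bar u_i\cdot\bar u_j'$. When both $W$ and $W'$ satisfy $\mathcal E$, Mehler's formula and the Cauchy–Schwarz inequality give
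$$
|\langle f_{\ge3},f'_{\ge3}\rangle|\le\frac Ck\sum_{i,j}\rho_i\rho_j'|\Omega_{ij}|^3\le C\Big(\frac1k\sum_i\rho_i^2\max_j\Omega_{ij}^2\Big)^{1/2}.
$$
By the moment bound in Lemma 4.1(c), the complementary event contributes $o(1)$ in expectation. Since $\mathbb E|\rho_i^2-1|\to0$,
$$
\mathbb E\|\mathbb E[f_{\ge3}\mid\mathcal D]\|^2=\mathbb E\langle f_{\ge3},f'_{\ge3}\rangle\le C\sqrt{\mathbb E\mathcal Q(W')}+o(1).\tag{18}
$$
Under the assumptions of Theorem 2.2, the right-hand side vanishes by App. E.2.

Suppose now that $\mu_2=0$. Then $|\beta_{i,2}|\le C|\rho_i-1|$. By symmetry, $\mathbb E[\beta_{i,2}\bar u_i\bar u_i^\top]=\mathbb E[\beta_{i,2}]I_d/d$. Independence of the rows gives
$$
\mathbb E\|f_2\|^2\le C(1+k/d)\,\mathbb E(\rho_1-1)^2\to0.
$$
By (2), the affine part of $f$ can be estimated with mean squared error $O(d/n)$. Using Lemma 4.1(c),
$$
\varepsilon^{\rm opt}=\Delta+g(1)-\mathbb E\|\mathbb E[f_{\ge3}\mid\mathcal D]\|^2+o(1).\tag{19}
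$$
This completes the proof of Theorem 2.2. ∎

Finally, under Theorem 2.1(i), the function $\hat f$ has only Hermite degrees at least three. Its gain $c_\alpha$ is therefore at most $\mathbb E\|\mathbb E[f_{\ge3}\mid\mathcal D]\|^2$. By (18), posterior samples specialise at every $\alpha>0$. When $\mu_2=0$, (19) gives $\limsup\varepsilon^{\rm opt}\le\Delta+g(1)-c_\alpha$. These are the two consequences stated in Sec. 3.
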